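# One Exemplar Locates a Randomly Drawn Rare Linear Class under Any Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a single example of a rare class can remove the cost of class imbalance in active learning. The class is the top fraction $p$ of the data under a linear score in $d$ dimensions, and labels are noiseless. For worst-case weights the answer is no. We show that it is yes for a randomly drawn class: the weights come from a known log-concave prior, and $p$ is log-uniform on a wide range $[\gamma,\gamma']$ with $\sqrt\gamma\le\gamma'\le e^{-2}$. The data distribution is arbitrary.

From one random member of the class and no labels, we rank the data so that, with probability $1-\delta$, the entire class lies in the first $Mp$ of the ranking. The factor $M=\exp(O(d\log d+d/\delta))$ does not depend on $p$, $\gamma$ or the data. For fixed dimension, accuracy and confidence, $O(\log(1/\gamma))$ labels then suffice to learn the class with high precision and recall, and to discard classes whose frequency is a constant factor below $\gamma$. With $k$ exemplars, the position of a random class member exceeds $p$ by a factor whose expected logarithm is $O(1+d/k)$. We prove that this rate is optimal. We also show that the cost of locating nearly all of the class can return to order $1/p$ if the exemplar, the randomness of the weights, or the randomness of the frequency is removed.

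## 1 Introduction

Suppose that one sense of a word accounts for a tiny fraction $p$ of its occurrences in a corpus. Random labelling takes about $1/p$ queries to meet that sense once. Hartford et al. (2020) proposed to avoid this cost with an *exemplar*, a single known usage of the sense. Their algorithm, EGAL, searches near the exemplar in an embedding space and then trains a linear classifier. It abandons senses that appear to be rarer than a threshold $\gamma$. Their experiments show that exemplars often help. Their theory bounds the cost of ruling out rare senses, and leaves open whether an exemplar makes either the search or the stopping decision cheaper.

There is good reason to doubt that it does in general. In $d$ dimensions a linear class can consist of $\lfloor d/2\rfloor$ unrelated pieces, and an exemplar reveals only one of them. The usual response is to assume that the data are well behaved, for example Gaussian or dense in a convex set. Such assumptions are hard to justify for learned embeddings, especially in the tails where rare classes live.

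We leave the data arbitrary and assume instead that the class was not chosen adversarially. Its weight vector is drawn from a log-concave prior, and its frequency is spread evenly over many orders of magnitude. We rank each example by the posterior probability that it shares a class with the exemplars, combined over all scales of frequency. The *overhead* of a class member is its position in this ranking divided by $p$. Without exemplars, the overhead can be of order $1/p$.

This paper makes three contributions, the first two under this random-class model with exemplars drawn at random from the class.

1. **The overhead does not depend on the skew.** With $k$ exemplars, its expected logarithm is $O(1+d/k)$ under every data distribution (Theorem 2). With one exemplar, the overhead is bounded for all members of the class at once (Theorem 3).
2. **Learning and stopping cost only logarithmically in $1/\gamma$** for fixed dimension, accuracy and confidence (Theorem 5).
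3. **Lower bounds.** The rate $d/k$ is optimal, and adaptive label queries do not avoid a cost of $e^{\Omega(d/k)}$ (Theorem 6). The exemplar and both sources of randomness are needed (Proposition 7).

The guarantee for one exemplar is exponential in $d$, so it is informative when the dimension is small relative to $\log(1/p)$. Theorem 6 shows that this is unavoidable without assumptions on the data. We count labels and make no claim about running time.

## 2 Related Work

**Active learning under class imbalance.** Dasgupta (2005) showed that a small hidden class can force about $1/p$ label queries. Diakonikolas et al. (2024) proved a lower bound of $\tilde\Omega(d/(p\log m))$ for a Gaussian pool of size $m$. Their hard weight vector is uniformly random, so randomizing the class is not enough. They also remove the $1/p$ term by combining a few random minority examples with membership queries, for Gaussian data. Sharma (2026) obtains logarithmic label complexity from an unlimited pool when the distribution has full support and no mass on hyperplanes. Our results apply to every distribution, including every finite pool.

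**Search and seed examples.** Attenberg and Provost (2010) argued that searching beats labelling under extreme skew. Beygelzimer et al. (2016) analyze an oracle that repeatedly searches for counterexamples. Coleman et al. (2020) analyze nearest-neighbor exploration from $d-1$ seeds, in a convex domain where all nearby points can be queried.

In learning from positive and unlabeled data, $\tilde O(d/\varepsilon)$ positives suffice in the worst case (Liu et al., 2002). Recent work adds smoothness of the data distribution (Lee et al., 2025), label queries under a bounded disagreement coefficient (Mansouri et al., 2026), or membership queries (Hanneke et al., 2026). We know of no earlier guarantee for linear classes that uses one exemplar, holds for all data distributions, and has only logarithmic dependence on the skew.

**Bayesian concept learning.** Scoring an example by its posterior probability of sharing a concept with the exemplars goes back to Shepard (1987) and Tenenbaum (1999). Ghahramani and Heller (2005) use a related score for retrieval. Our contribution is a distribution-free guarantee for such a score.

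The analysis tracks information gain, as in Haussler et al. (1994) and Freund et al. (1997). It uses the symmetry arguments for low levels of arrangements of Clarkson and Shor (1989). The proof of Theorem 3 is inspired by the cap coverings of Bárány and Larman (1988). Ben-Eliezer et al. (2022) study average-case active learning of univariate polynomial thresholds.

## 3 Exemplar-guided ranking

**Setting.** Examples are drawn from an arbitrary distribution $\mu$. An example $x$ has features $\phi(x)\in\mathbb R^d$ and a known offset $g(x)\in\mathbb R$, which may be zero. Its score under weights $w$ is $s_w(x)=\langle w,\phi(x)\rangle+g(x)$.

Every example also carries an independent uniform number in $[0,1]$ that breaks ties. We write $y\succ_w x$, and say that $y$ *outranks* $x$, if $y$ has the higher score, or the same score and the higher number. Define

$$r_w(x)=\mu\{y:y\succ_w x\},\qquad H(w,p)=\{x:r_w(x)\le p\}.$$

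For each $w$, the rank $r_w(x)$ is uniform on $[0,1]$ when $x\sim\mu$. So for $p\le1$, $H(w,p)$ is a linear class of frequency $p$.

The learner knows $\mu$ and may query the label of any example drawn from it. For a finite pool, $\mu$ is uniform on the pool, and tie-breaking splits at most one item at the class boundary for almost every $w$ if the features are distinct. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**The random-class model.** Fix a log-concave probability density $\pi$ on $\mathbb R^d$, known to the learner. Fix integers $2\le a\le L$ and set $\gamma=e^{-a-L}$. Independently draw

$$w\sim\pi,\qquad t\sim\mathrm{Uniform}[a,a+L),$$

and put $p=e^{-t}$ and $H=H(w,p)$. The exemplars $x_1,\dots,x_k$ are independent draws from $\mu$ conditioned on $H$. With $g=0$ and $\pi$ standard Gaussian, the class is a halfspace with a uniformly random normal.

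**The ranking.** For any examples $x_1,\dots,x_n$, let

$$v_p(x_1,\dots,x_n)=\pi\{w:x_1,\dots,x_n\in H(w,p)\}.$$

For each integer $i\ge0$, define

$$\sigma_i(y)=\frac{\int_i^{i+1}e^{kt}\,v_{e^{-t}}(x_1,\dots,x_k,y)\,dt}{\int_i^{i+1}e^{kt}\,v_{e^{-t}}(x_1,\dots,x_k)\,dt},\qquad D(y)=\inf_{i\ge0}\frac{e^{-i}}{\sigma_i(y)^2},\tag{1}$$

with $\sigma_i=0$ if its denominator vanishes. Thus $\sigma_i(y)$ is the posterior probability that $y\in H$, given the exemplars and $\lfloor t\rfloor=i$. For one exemplar it has a simple reading: draw random classes of frequency about $e^{-i}$, keep those that contain the exemplar, and record how often they also contain $y$.

Sort the examples by increasing $D$, breaking ties as before. Let $\mathrm{pos}(y)$ be the mass of the examples placed before $y$. Then $N(m)=\{y:\mathrm{pos}(y)\le m\}$ has mass $\min(m,1)$. The ranking uses no labels and no knowledge of $p$, $a$ or $L$.

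**Lemma 1.** *For all $y$ and $i$, $\ \mathrm{pos}(y)\le 3e^{-i}/\sigma_i(y)^2$.*

*Proof.* We have $\sigma_i\le1$ and $\int\sigma_i\,d\mu\le e^{-i}$. If $D(y)<u$, then $\sigma_i(y)>\sqrt{e^{-i}/u}$ for some $i$ with $e^{-i}<u$. Markov's inequality gives

$$\mu\{D<u\}\le\sum_{i:\,e^{-i}<u}\sqrt{ue^{-i}}\le 3u.$$

Hence $\mathrm{pos}(y)\le3D(y)$. ∎

**Search guarantees.** Write $\log_+=\max(\log,0)$.

**Theorem 2.** *In the random-class model, let $y$ be a further independent draw from the class. For every $\mu,\phi,g$ and every $k\ge1$,*

$$\mathbb E\log_+\frac{\mathrm{pos}(y)}{p}\le C\Big(1+\frac dk\Big).$$

The proof has two ideas. First, use the lowest-ranked exemplar as an anchor. Whether an example outranks the anchor is a linear condition on $w$, so these comparisons cut weight space into convex cells. The information gained from one comparison can be charged to a pyramid over a facet of a neighboring cell. Pyramids in one cell do not overlap, so the total charge is $O(d)$ per unit of prior mass, however many facets there are.

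Second, the anchor only helps to predict the examples above it, and these form a slightly rarer class than $H$. The loss from this change of scale telescopes when we average over $\log p$.

With one exemplar, we can also control every member of the class at once.

**Theorem 3.** *Let $k=1$ and $\delta\in(0,1/2)$, and let $\mu,\phi,g$ be arbitrary.*

*(a) Fix any $p\in(0,1]$, draw $w\sim\pi$, and draw $x_1$ from $H(w,p)$. With probability at least $1-\delta$, every example that outranks $x_1$ lies in $N\big((Cd/\delta)^{Cd}p\big)$.*

*(b) In the random-class model, with probability at least $1-\delta$,*

$$H\subseteq N(Mp),\qquad M=\exp\big(Cd\log d+Cd/\delta\big).$$

Part (a) covers half of the class on average, at every fixed frequency. If the exemplar is biased, with density at most $\kappa$ relative to the class distribution, both parts hold with failure probability $\kappa\delta$. The weights also need only be slightly random.

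**Corollary 4.** *Let $w\sim\mathcal N(w_0,\rho^2I)$, where $\rho\in(0,1]$ is known and $w_0$ is an unknown, arbitrary vector of norm at most 1. Draw $p$ and one exemplar as in the random-class model. There is a ranking for which the conclusion of Theorem 3(b) holds with probability $1-2\delta$, with $M$ multiplied by $(3/(\rho\delta))^d$.*

*Proof.* Take a $\rho\delta$-net of the unit ball with at most $(3/(\rho\delta))^d$ points. One of the Gaussians of covariance $\rho^2I$ centered on the net is within total variation $\delta$ of the true prior. Compute $\mathrm{pos}$ under each of them, and sort by the minimum. This multiplies positions by at most the size of the net. ∎

**Learning and stopping.** Algorithm 1 shrinks a prefix of the ranking until the class is dense in it, and then learns inside that prefix.

> **Algorithm 1.** Input: the exemplars, $\gamma$, $\varepsilon\in(0,1/4]$, $\delta\in(0,1/2)$ and $M\ge1$.
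>
> Set $n_0=\lceil CM\log(2/\delta)\rceil$ and $n_1=\lceil C(M/\varepsilon)(d\log(2M/\varepsilon)+\log(2/\delta))\rceil$.
>
> 1. Rank the examples using (1).
> 2. For $m=1,\frac12,\frac14,\dots$, while $m\ge\min(1,M\gamma)$, label $n_0$ random examples from $N(m)$. If at least $n_0/(8M)$ are positive, go to step 4.
> 3. Discard the class and stop.
> 4. Label $n_1$ random examples from $N(m)$. Choose $H(\hat w,\hat p)$ consistent with them, and set $\hat H=H(\hat w,\hat p)\cap N(m)$.
> 5. If $\mu(\hat H)<(1-2\varepsilon)\gamma$, discard the class. Otherwise return $\hat H$.

**Theorem 5.** *Run Algorithm 1 with $M=\exp(C(1+d/k)/(\varepsilon\delta))$, or, if $k=1$, with the value of $M$ in Theorem 3(b). It uses at most $n_0(1+\log_2(1/\gamma))+n_1$ labels, and for every $\mu,\phi,g$ the following hold.*

*(a) In the random-class model, with probability at least $1-2\delta$ it returns a set $\hat H$ with $\mu(\hat H\triangle H)\le2\varepsilon p$.*

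*(b) For every $w$, every $0\le p<(1-3\varepsilon)\gamma$ and any choice of exemplars, it discards $H(w,p)$ with probability at least $1-\delta$.*

The error in (a) is relative to $p$, so it controls precision, recall and balanced accuracy. Part (b) includes a dictionary sense that never occurs in the corpus. A stopping rule based on uniform samples needs on the order of $1/\gamma$ labels to dismiss such a sense while retaining senses of frequency $\gamma$. Full proofs are in the appendix.

## 4 Lower bounds

Call a set $\hat H$ an *$(\alpha,M)$-cover* if $\mu(\hat H\cap H)\ge\alpha p$ and $\mu(\hat H)\le Mp$. Both an accurate classifier and a prefix of a good ranking are covers. The following bounds hold even if the learner is told $p$.

**Theorem 6.** *Let $d\ge Ck$ and $a=L=\lfloor cd/k\rfloor$. There is a finite pool in $\mathbb R^d$ with the following property in the random-class model with $g=0$ and standard Gaussian $\pi$. Any algorithm with $k$ exemplars and at most $ke^{L/4}$ label queries outputs a $(1/2,e^{L/8})$-cover with probability at most $0.05$.*

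So learning takes $e^{\Omega(d/k)}$ labels. Taking $\hat H=N(e^{L/8}p)$ shows that every ranking has $\mathbb E\log_+(\mathrm{pos}(y)/p)\ge L/17$, which matches Theorem 2 up to a constant factor.

**Proposition 7.** *Let $p\le1/4$. In each case below, there is a distribution $\mu$ under which any algorithm with $Q$ label queries outputs a $(0.95,M)$-cover with probability at most $\frac15+40(Q+M)p$.*

*(i) There are no exemplars, $d=2$, and $w$ is standard Gaussian.*

*(ii) There are $k$ exemplars, $d\ge4k$, and $w$ is worst-case.*

*(iii) There is one exemplar, $d=2$, $w$ is standard Gaussian, and $p$ is fixed.*

In (i) and (ii), the same $\mu$ works for all $p$, so a random frequency does not help.

## 5 Conclusions

For randomly drawn linear classes, one exemplar turns a search cost of order $1/p$ into one that does not depend on $p$, under any data distribution. The remaining cost is exponential in the number of dimensions per exemplar, and this cannot be improved in general.

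Our results concern one noiseless linear class at a time, which covers words with two linearly separable senses. They do not cover noisy labels or the intersections of halfspaces produced by a multiclass linear classifier. It is also open whether the $d\log d$ term in Theorem 3 is needed.

## Broader Impact

Cheaper discovery of rare categories can help datasets represent uncommon language. It can also make small groups of people easier to find from a single known member. The guarantees are averages over a prior and do not certify the recall of any particular deployed system.

## References

- J. Attenberg and F. Provost. Why label when you can search? KDD, 2010.
- I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- O. Ben-Eliezer, M. Hopkins, C. Yang and H. Yu. Active learning polynomial threshold functions. arXiv:2201.09433, 2022.
- A. Beygelzimer, D. Hsu, J. Langford and C. Zhang. Search improves label for active learning. NeurIPS, 2016.
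- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- C. Coleman et al. Similarity search for efficient active learning and search of rare concepts. arXiv:2007.00077, 2020.
- S. Dasgupta. Coarse sample complexity bounds for active learning. NeurIPS, 2005.
- I. Diakonikolas, D. Kane and M. Ma. Active learning of general halfspaces: label queries vs membership queries. NeurIPS, 2024.
- M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.
- Y. Freund, H. S. Seung, E. Shamir and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.
- Z. Ghahramani and K. Heller. Bayesian sets. NeurIPS, 2005.
- A. Giannopoulos and N. Tziotziou. Moments of the Cramér transform of log-concave probability measures. arXiv:2503.19528, 2025.
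- S. Hanneke, A. Mehrotra, G. Velegkas and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
- J. Hartford, K. Leyton-Brown, H. Raviv, D. Padnos, S. Lev and B. Lenz. Exemplar guided active learning. NeurIPS, 2020.
- D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
- J. Lee, A. Mehrotra and M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428, 2025.
- B. Liu, W. S. Lee, P. Yu and X. Li. Partially supervised classification of text documents. ICML, 2002.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- F. Mansouri, S. Zilles and S. Ben-David. Active learning from positive and unlabeled examples. arXiv:2602.02081, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
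- D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
- R. Shepard. Toward a universal law of generalization for psychological science. *Science*, 1987.
- J. Tenenbaum. Bayesian modeling of human concept learning. NeurIPS 11, 1999.

## A Appendix

### A.1 Analysis

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave. So are convolutions of log-concave densities, and the tail function of a log-concave density on $\mathbb R$ (Prékopa, 1973).
- **(F2)** Let $f$ be a log-concave density on $\mathbb R^d$ with barycenter $b$. Every halfspace containing $b$ has mass at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Also $\sup f\le e^df(b)$ (Fradelizi, 1997).
- **(F3)** Mutual information satisfies $I(A;B)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(B\mid A)\,\|\,\nu)$ for every fixed distribution $\nu$. The same holds conditionally.

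For fixed $x$ and $y$, the set $\{w:y\succ_wx\}$ is an open or closed halfspace, the empty set, or all of $\mathbb R^d$. In particular, both it and its complement are convex.

Let $U$ be a finite set of examples with distinct tie-breakers, and let $z\in U$. Define the *cell* $V_z(w)$ as the set of weights under which exactly the same members of $U$ outrank $z$ as under $w$. The number of those members is the *level* of the cell. Let $V_z^x(w)$ be the corresponding cell for $U\setminus\{x\}$. All cells are convex.

**Lemma 8.** *For every such $U$ and every integer $j\ge1$,*

$$\mathbb E_{w\sim\pi}\sum_{z\in U:\ \mathrm{level}(V_z(w))\le j}\ \ \sum_{x\in U:\ x\succ_wz}\log\frac{\pi(V_z^x(w))}{\pi(V_z(w))}\le2dj.$$

*Proof.* Write $f$ for the density of $\pi$, and fix $z$. Consider a cell $A$ of positive measure and level at most $j$, and an example $x$ that outranks $z$ on $A$. Let $B$ be the cell that differs from $A$ only in that $x$ does not outrank $z$. The pair $(A,x)$ contributes $\pi(A)\log(1/\alpha)$, where $\alpha=\pi(A)/\pi(A\cup B)$.

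This contribution vanishes unless $\pi(B)>0$. In that case the hyperplane $E=\{w:s_w(x)=s_w(z)\}$ splits the convex set $A\cup B$. Put $F=E\cap(A\cup B)$. Let $h_F$ be the distance from $E$ to the barycenter of $\pi$ conditioned on $B$.

*One facet.* Draw a point from $\pi$ conditioned on $A\cup B$, and let $X$ be its signed distance to $E$, positive on $A$. By (F1), $G(u)=\mathbb P(X>u)$ is log-concave. The density of $X$ is continuous at $0$, which is interior to its support. The tangent to $\log G$ at $0$ gives

$$\log G(u)\le\log\alpha-u\,\frac{\int_Ff}{\pi(A)}.$$

Set $u=X$ and average conditionally on $X<0$. Then $X$ has mean $-h_F$, and $G(X)$ is uniform on $[\alpha,1]$. By concavity, the average of the logarithm over $[\alpha,1]$ is at least $\frac12\log\alpha$. Therefore

$$\pi(A)\log(1/\alpha)\le2h_F\int_Ff.\tag{2}$$

*All facets of one cell.* Now fix $B$ and place its barycenter at the origin. Different contributing examples $x$ give different hyperplanes, since otherwise crossing $E$ would change two comparisons at once. So the sets $F$ lie in different facets of $B$.

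For $\lambda\in(0,1)$, log-concavity gives $f(\lambda w)\ge f(w)^\lambda f(0)^{1-\lambda}$. Write $\mathbb E_B$ for expectation under $\pi$ conditioned on $B$. Two applications of Jensen's inequality give

$$\frac{\pi(\lambda B)}{\pi(B)}\ge\lambda^d\,\mathbb E_B\Big(\frac{f(0)}{f(w)}\Big)^{1-\lambda}\ge\lambda^de^{(1-\lambda)(\log f(0)-\mathbb E_B\log f)}\ge\lambda^d.$$

Up to null sets, the truncated pyramids $\{\rho u:u\in F,\ \lambda<\rho<1\}$ are disjoint subsets of $B\setminus\lambda B$. Hence

$$\sum_Fh_F\int_\lambda^1\rho^{d-1}\int_Ff(\rho u)\,du\,d\rho\le(1-\lambda^d)\pi(B).$$

Divide by $1-\lambda$ and let $\lambda\to1$. Using $f(\rho u)\ge f(u)^\rho f(0)^{1-\rho}$ and Fatou's lemma, we get

$$\sum_Fh_F\int_Ff\le d\,\pi(B).\tag{3}$$

Every cell $B$ that occurs has level at most $j-1$. By (2) and (3), the left side of the lemma is at most

$$2d\sum_{z\in U}\pi\{w:\text{at most }j-1\text{ members of }U\text{ outrank }z\}.$$

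For each $w$, at most $j$ examples $z$ meet this condition. ∎

Let $I_n(t)$ be the mutual information between $w\sim\pi$ and $n$ independent draws from $H(w,e^{-t})$. The draws have conditional density $e^{nt}$ on the class and marginal density $e^{nt}v_{e^{-t}}$, both relative to $\mu^n$. So

$$I_n(t)=\mathbb E\log\frac1{v_{e^{-t}}(x_1,\dots,x_n)},\qquad 0\le I_n(t)\le nt.\tag{4}$$

Write $\bar I_n=\frac1L\int_a^{a+L}I_n(t)\,dt$. The next lemma says that doubling the number of exemplars adds an amount of information that does not depend on the skew.

**Lemma 9.** *For integers $j\ge1$ and $1\le a\le L$, we have $\bar I_{2j}-\bar I_j\le C(d+j)$.*

*Proof.* Draw $w\sim\pi$ and $t\sim\mathrm{Uniform}[a,a+L)$, and draw $y_1,\dots,y_j$ from $H(w,e^{-t})$. Let the anchor $z$ be the lowest-ranked of these, and write $R=r_w(z)=e^{-T}$. Then $T=t+\xi$, where $\xi$ is exponential with mean $1/j$ and independent of $(w,t)$. Given $w$, $t$ and $z$, the other $j-1$ draws are independent samples from $\mu$ conditioned on outranking $z$.

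Put $\ell=\lfloor T\rfloor$ and $n_\ell=\lfloor je^\ell/2\rfloor$. Draw $K$ from $\mathrm{Binomial}(n_\ell,R)$ conditioned on $K\le j-1$. Since $n_\ell R\le j/2$, the conditioning event has probability at least $1/2$. Let $S^+$ consist of the first $K$ of the other draws. Let $S^-$ consist of $n_\ell-K$ independent samples from $\mu$ conditioned on not outranking $z$.

Given $(w,z)$, the pair $(S^+,S^-)$ is distributed as $n_\ell$ independent samples from $\mu$, split by comparison with $z$, and conditioned on $|S^+|\le j-1$. Set $O=(\ell,z,S^+,S^-)$. Finally, let $\mathbf x=(x_1,\dots,x_{2j})$ be fresh independent samples from $\mu$ conditioned on outranking $z$.

*Step 1: the information in $O$.* We have

$$I(\mathbf x;O\mid t)\le I(w;O\mid t)+I(\mathbf x;O\mid w,t).$$

Apply (F3) with $2j$ draws from $H(w,e^{-t})$ as the reference. It bounds the last term by $2j\,\mathbb E\xi=2$.

For the other term, note that $O$ is a function of the following variables. We apply the chain rule to them in order.

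- The draws $y_1,\dots,y_j$ contribute $\bar I_j$.
- The index of $z$ and the count $K$ contribute at most $2\log j$.
- The integer $\ell-\lfloor t\rfloor\ge0$ has mean at most 2, and so has entropy at most 2.
- By (F3) with a power of $\mu$ as the reference, $S^-$ contributes at most $\mathbb E[n_\ell\log\frac1{1-R}]\le\mathbb E[2n_\ell R]\le j$. Here we used $R\le1/e$.

Thus

$$I(\mathbf x;O\mid t)\le\bar I_j+7j.\tag{5}$$

*Step 2: predicting from $O$.* Let $V$ be the set of weights under which all of $S^+$ and none of $S^-$ outrank $z$. Define

$$q(x)=\frac{\pi\{w'\in V:x\succ_{w'}z\}}{\pi(V)},\qquad Z=\int q\,d\mu.$$

The density $h$ of $T$ is unimodal by (F1) and is at most 1, so its total variation is at most 2. The numbers $\omega_\ell=\sup_{[\ell,\ell+1)}h$ therefore satisfy $\sum_\ell\omega_\ell\le3$.

Fix a value of $\ell$ and put $n=n_\ell$. Let $\mathbb E^\circ$ refer to the experiment in which $w\sim\pi$, while $z$, $x_1$ and the $n$ points of $S=S^+\cup S^-$ are independent draws from $\mu$. On the event $\lfloor T\rfloor=\ell$, our law has a density relative to this experiment with three factors:

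- The pair $(w,z)$ contributes $h(T)/R\le\omega_\ell e^{\ell+1}$.
- The sample $S$ contributes at most $2\cdot\mathbf 1\{|S^+|\le j-1\}$.
- The point $x_1$ contributes $\mathbf 1\{x_1\succ_wz\}/R\le e^{\ell+1}\mathbf 1\{x_1\succ_wz\}$.

Under $\mathbb E^\circ$, the $n+2$ points of $U=S\cup\{z,x_1\}$ are exchangeable. When $x_1\succ_wz$, we have $q(x_1)=\pi(V_z(w))/\pi(V_z^{x_1}(w))$. Average over the ordered pairs of $U$ that can play the roles of $(z,x_1)$, and apply Lemma 8:

$$\mathbb E^\circ\Big[\log\frac1{q(x_1)}\,;\ x_1\succ_wz,\ |S^+|\le j-1\Big]\le\frac{2dj}{(n+1)(n+2)}\le\frac{8d}{je^{2\ell}}.$$

Multiply by $2\omega_\ell e^{2\ell+2}$ and sum over $\ell$. This gives $\mathbb E\log(1/q(x_1))\le48e^2d/j$.

Under $\mathbb E^\circ$, the conditional law of $w$ given $(z,S^+,S^-)$ is $\pi$ conditioned on $V$. So $Z$ is the conditional probability that $x_1\succ_wz$, and the same symmetry gives

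$$\mathbb E^\circ\big[Z\,;\ |S^+|\le j-1\big]\le\frac{1+2+\dots+j}{(n+1)(n+2)}\le4e^{-2\ell}.$$

The first two density factors and the bound $1/R\le e^{\ell+1}$ now give $\mathbb E[Z/R]\le24e^2$. By Jensen's inequality,

$$\mathbb E\log\frac{Z}{R\,q(x_1)}\le6+\frac{48e^2d}{j}.\tag{6}$$

*Step 3: combining the bounds.* Let $m(\mathbf x\mid t)$ and $m(\mathbf x\mid t,O)$ be conditional densities relative to $\mu^{2j}$. Given $(t,T)$, we have $w\sim\pi$, and $\mathbf x$ is a sample from $H(w,e^{-T})$. Use (F3) first, and then Gibbs' inequality with the product density $\prod_i(q(x_i)/Z)$:

$$\begin{aligned}\mathbb E\,I_{2j}(T)&\le\mathbb E\log\frac{R^{-2j}}{m(\mathbf x\mid t)}=I(\mathbf x;O\mid t)+\mathbb E\log\frac{R^{-2j}}{m(\mathbf x\mid t,O)}\\&\le I(\mathbf x;O\mid t)+2j\,\mathbb E\log\frac Z{R\,q(x_1)}.\end{aligned}$$

By (5) and (6), this is at most $\bar I_j+19j+96e^2d$.

*Step 4: removing the shift in scale.* By (4),

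$$\mathbb E\,I_{2j}(t+\xi)\ge\bar I_{2j}-\frac1L\,\mathbb E\int_a^{a+\xi}2ju\,du\ge\bar I_{2j}-\frac{2a+2}L\ge\bar I_{2j}-4.$$

Together with Step 3, this proves the lemma. ∎

### A.2 Proof of Theorem 2

Put $\theta=(w,t)$ and $i=\lfloor t\rfloor$. Let $J_n=I(\theta;x_1,\dots,x_n\mid i)$ for $n$ independent draws from the class. The draws are i.i.d. given $\theta$, so the increments $J_{n+1}-J_n$ are non-increasing.

Given $i$ and the $k$ exemplars, the density of $y$ relative to $\mu$ is at most $e^{i+1}\sigma_i(y)$. Given $\theta$, it is $e^t\ge e^i$ on the class. Hence

$$\mathbb E\log\frac1{\sigma_i(y)}\le1+J_{k+1}-J_k.$$

The chain rule gives $J_n=\bar I_n+I(t;x_1,\dots,x_n\mid i)$. Since $w$ and $t$ are independent, the last term is at most $I(t;x_1,\dots,x_n\mid w,i)$. This is at most $n$, by (F3) with draws from $H(w,e^{-i})$ as the reference.

Take $j=\lceil k/2\rceil$, so that $2j\le k+1$. By Lemma 9,

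$$J_{k+1}-J_k\le\frac{J_{2j}-J_j}j\le\frac{\bar I_{2j}-\bar I_j+2j}j\le C\Big(1+\frac dk\Big).$$

Finally, Lemma 1 and $e^{-i}\le ep$ give $\log_+(\mathrm{pos}(y)/p)\le\log(3e)+2\log(1/\sigma_i(y))$. ∎

### A.3 Proof of Theorem 3

Let $w\sim\pi$, and let $\mathbf x$ consist of $n$ draws from $H(w,p)$. Its marginal density is $p^{-n}v_p(\mathbf x)$, so for $b\ge1$,

$$\mathbb E\,\frac{v_{bp}(\mathbf x)}{v_p(\mathbf x)}\le p^{-n}\int v_{bp}\,d\mu^n\le b^n.\tag{7}$$

The next lemma is a halfspace depth estimate of a known type (compare Giannopoulos and Tziotziou, 2025). We include a proof of the form we need.

**Lemma 10.** *Let $\nu$ have a log-concave density on $\mathbb R^d$, and let $\eta\in(0,1)$. With probability at least $1-\eta$ over $w\sim\nu$, every halfspace containing $w$ has $\nu$-mass at least $\tau(\eta)=(\eta/(16d))^{d+2}$.*

*Proof.* Let $f$ be the density, with barycenter $0$ and supremum $f_*$. Integrate $\sqrt{f(u)f(u')}\le f((u+u')/2)$ over $u$, and let $f(u')\to f_*$. This gives $\mathbb E_\nu\sqrt{f_*/f}\le2^d$. So for $\beta=\eta^24^{-d-1}$, the set $A=\{f\ge\beta f_*\}$ has mass at least $1-\eta/2$.

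Put $\kappa=\eta/(4d)$ and $\lambda=1-\kappa$. By (F2), $f(\lambda u)\ge f(u)^\lambda f(0)^\kappa\ge e^{-\kappa d}f(u)$. Hence

$$\nu(\lambda A)\ge\lambda^de^{-\kappa d}\nu(A)\ge1-\eta.$$

Let $u\in A$. A halfspace containing $\lambda u$ contains $\lambda u+\kappa E_0$, where $E_0$ is the parallel halfspace whose boundary passes through $0$. By (F2), its mass is at least

$$\kappa^d\int_{E_0}f(u)^\lambda f(u')^\kappa\,du'\ge\kappa^d\beta\,\nu(E_0)\ge\kappa^d\beta/e\ge\tau(\eta).\qquad∎$$

**Lemma 11.** *Let $w\sim\pi$, and let $\mathbf x=(x_1,\dots,x_n)$ be drawn from $H(w,p)$. With probability at least $1-\delta$, every $y\succ_wx_n$ satisfies*

$$v_{(d+1)p}(x_1,y)\ge\tau\big(\delta/(d+1)^n\big)\,v_p(\mathbf x).$$

*Proof.* Let $W=\{w':x_1,\dots,x_n\in H(w',p)\}$, and let $\widetilde W$ be its convex hull. By Carathéodory's theorem, each $w'\in\widetilde W$ is a convex combination of $d+1$ points of $W$. An example that outranks $x_i$ under $w'$ must do so under one of those points. Therefore $r_{w'}(x_i)\le(d+1)p$ on $\widetilde W$, and $\pi(\widetilde W)\le v_{(d+1)p}(\mathbf x)$.

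Apply Lemma 10 to $\pi$ conditioned on $\widetilde W$, with $\eta=\delta/(d+1)^n$. Given $\mathbf x$, the law of $w$ is $\pi$ conditioned on $W$. So $w$ falls in the exceptional set with conditional probability at most $\eta\,\pi(\widetilde W)/\pi(W)$. By (7), the expectation of this quantity is at most $\delta$.

Suppose $w$ is not exceptional and $y\succ_wx_n$. The set $\{w'\in\widetilde W:y\succ_{w'}x_n\}$ then has prior mass at least $\tau(\eta)\pi(\widetilde W)\ge\tau(\eta)v_p(\mathbf x)$. On this set, both $x_1$ and $y$ have rank at most $(d+1)p$. ∎

**Lemma 12.** *Let $k=1$ and $b\ge1$. Let $w\sim\pi$, and let $x_1$ be drawn from $H(w,p)$. With probability at least $1-\delta$, for all $y$ and all $\beta\in(0,1]$,*

$$v_{bp}(x_1,y)\ge\beta\,v_p(x_1)\quad\Longrightarrow\quad\mathrm{pos}(y)\le\frac{3e^6b^3}{\beta^2\delta^2}\,p.$$

*Proof.* The bound is trivial if $bp>1/e$. Otherwise choose $i\ge0$ with $bp\le e^{-i-1}$ and $e^{-i}\le e^2bp$. Since $v$ increases with the frequency, (1) gives

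$$\sigma_i(y)\ge\frac{v_{bp}(x_1,y)}{v_{e^2bp}(x_1)}.$$

By (7) and Markov's inequality, $v_{e^2bp}(x_1)\le(e^2b/\delta)\,v_p(x_1)$ with probability at least $1-\delta$. Now apply Lemma 1. ∎

Part (a) follows from Lemma 11 with $n=1$ and Lemma 12 with $b=d+1$, each with failure probability $\delta/2$.

For part (b), draw $(w,t)$ from the model and put $P=ep=e^{-(t-1)}$. Draw $x_1$ and $z$ independently from the larger class $H(w,P)$, and build the ranking from $x_1$ alone. Use (4) and Lemma 9 with $j=1$ on the window $[a-1,a-1+L)$:

$$\mathbb E\log\frac{v_P(x_1)}{v_P(x_1,z)}\le Cd.$$

The logarithm is nonnegative. So, except with probability $\delta/15$, we have $v_P(x_1,z)\ge e^{-15Cd/\delta}v_P(x_1)$.

Now apply Lemma 11 to $(x_1,z)$ and Lemma 12 with $b=d+1$. Use frequency $P$ and failure probability $\delta/15$ in each. Outside an event of total probability $\delta/5$, every $y\succ_wz$ satisfies $\mathrm{pos}(y)\le Mp$, with $M=\exp(Cd\log d+Cd/\delta)$.

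Finally, condition on the event that $x_1\in H(w,p)$ and $z\notin H(w,p)$. For every $(w,t)$, this event has probability $e^{-1}(1-e^{-1})>1/5$. Conditionally on it, $(w,t,x_1)$ has exactly the law of the random-class model, and the failure probability is at most $\delta$. On this event, every member of $H(w,p)$ outranks $z$. ∎

### A.4 Proof of Theorem 5

The loop has at most $1+\log_2(1/\gamma)$ rounds, which gives the label bound. Two estimates hold for any ranking and any class.

First, the fraction of positives in $N(m)$ is at most $p/m$. By the Chernoff bound, the probability of entering step 4 with $m>32Mp$ is at most

$$\sum_{m>32Mp}(8eMp/m)^{n_0/(8M)}\le2(e/4)^{n_0/(8M)}\le\delta/3.$$

Second, each set $H(w,p)$ is a Boolean combination of a bounded number of halfspaces in the features, the offset and the tie-breaker. These sets therefore have VC dimension $O(d)$. By the realizable VC bound (Blumer et al., 1989), with probability at least $1-\delta/3$ the hypothesis in step 4 errs on at most an $\varepsilon/(32M)$ fraction of $N(m)$.

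When both estimates hold and step 4 is entered,

$$\mu\big(\hat H\triangle(H\cap N(m))\big)\le\varepsilon p.\tag{8}$$

For (b), either the loop discards the class, or (8) gives $\mu(\hat H)\le(1+\varepsilon)p<(1-2\varepsilon)\gamma$.

For (a), we have $\mu(H\setminus N(Mp))\le\varepsilon p$ with probability at least $1-\delta$. This follows from Theorem 3(b), or from Theorem 2 and two applications of Markov's inequality.

Let $m^*$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min(1,Mp)$. Since $p\ge\gamma$, the loop reaches $m^*$ unless it has already moved to step 4. At least a $1/(4M)$ fraction of $N(m^*)$ is positive. By the Chernoff bound, step 4 is entered with some $m\ge m^*$, except with probability $\delta/3$.

Then (8) gives $\mu(\hat H\triangle H)\le2\varepsilon p$. In particular $\mu(\hat H)\ge(1-2\varepsilon)\gamma$, so $\hat H$ is returned. ∎

### A.5 Proof of Theorem 6

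The counting of query outcomes below follows Diakonikolas et al. (2024). Choose $c$ small and then $C$ large, so that $L$ exceeds any required constant.

*The pool.* Draw $n=\lceil ke^{3L}\rceil$ independent vectors from $\mathcal N(0,I/d)$. The squared norm of the sum of a fixed set of $2k$ of them is distributed as $(2k/d)\chi_d^2$. It exceeds $9k/4$ with probability $e^{-\Omega(d)}$. There are at most $e^{8kL}\le e^{8cd}$ such sets. So, with probability $0.99$, all of these squared norms are at most $9k/4$.

Call a vector *hit* if it is among the top $\lceil pn\rceil$ under $w$. Let $\mathcal G$ be the event that every hit vector has score at least $\sqrt{1.8t}$.

If $\|w\|^2\ge0.95d$, each score independently exceeds $\sqrt{1.8t}$ with probability at least $\mathbb P(\mathcal N(0,1)>\sqrt{1.9t})\ge2e^{-t}$. Also $pn\ge ke^L$, because $t\le2L$. Chebyshev's inequality then gives $\mathbb P(\mathcal G^c)\le0.01$, averaged over the pool. Fix a pool that has the bound on sums and satisfies $\mathbb P(\mathcal G^c)\le0.02$.

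*Finding $2k$ hit vectors is hard.* Strengthen the oracle so that it reports whether the queried vector is fully inside the class, split by its boundary, or not hit. Given $p$, this determines the label of every example with that feature vector. So we may assume that no vector is queried twice. Allow $Q=2ke^{L/4}$ queries, and say that the algorithm *succeeds* if it queries $2k$ hit vectors.

Fix $t$, the exemplars and the algorithm's random bits. The first $2k$ hit vectors of a successful run are determined by the times and types of the corresponding answers. So they form one of at most

$$\binom Q{2k}2^{2k}\le(eQ/k)^{2k}$$

sets. On $\mathcal G$, the scores in that set sum to at least $2k\sqrt{1.8t}$.

For a fixed set and an independent standard Gaussian $w$, the bound on sums shows that this has probability at most $e^{-1.6kt}$. The true joint law of $w$ and the exemplars has density at most $e^{kt}$ relative to $\pi\times\mu^k$. Since $t\ge L$,

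$$\mathbb P(\text{success})\le0.02+(2e^{1+L/4})^{2k}e^{-0.6kL}\le0.03.$$

*A cover yields $2k$ hit vectors.* Suppose the algorithm outputs a $(1/2,e^{L/8})$-cover after $ke^{L/4}$ queries. Spend the remaining queries on random examples from it. Until $2k$ hit vectors are found, each query finds a new one with probability at least

$$\frac{p/2-2k/n}{e^{L/8}p}\ge\frac14e^{-L/8}.$$

The expected number of queries needed is at most $8ke^{L/8}$. By Markov's inequality, the remaining budget suffices with probability at least $0.9$. So the probability of a cover is at most $0.03/0.9<0.05$. ∎

### A.6 Proof of Proposition 7

Suppose the learner is given the exemplars and all of the class except a hidden part $H'$ of mass at least $p/10$. Suppose also that, given this information, each example lies in $H'$ with probability at most $2p$.

Consider the run in which no query is reported to be in $H'$. The true run differs from it with probability at most $2pQ$. If its output has mass at most $Mp$, the expected overlap of that output with $H'$ is at most $2Mp^2$. A $(0.95,M)$-cover needs an overlap of at least $p/20$. By Markov's inequality, the success probability is at most $(2Q+40M)p$. It remains to construct $H'$ in each case, with $g=0$.

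(i) Let $\mu$ be uniform on the unit circle. The class is a uniformly placed arc of mass $p$, and we take $H'=H$.

(ii) Put $r=\lfloor d/2\rfloor\ge2k$. Let $\theta$ be uniform on the circle, with features $(\cos\theta,\sin\theta,\dots,\cos r\theta,\sin r\theta)$, padded with zero if $d$ is odd. A union of $r$ disjoint arcs is a linear class up to a null set. Indeed, if $\theta_1,\dots,\theta_{2r}$ are the endpoints, then $\prod_i\sin((\theta-\theta_i)/2)$ is a trigonometric polynomial of degree $r$ that changes sign exactly at them.

Divide the circle into $r$ equal sectors. Independently and uniformly place an arc of mass $p/r$ in each. Let $H'$ be the union of the arcs that contain no exemplar. It has mass at least $p/2$, and contains each point with conditional probability at most $p/(1-p)\le2p$.

(iii) Place mass $0.9p$ at each of $(\Lambda,0)$ and $(-\Lambda,0)$, and spread the rest uniformly on the unit circle. For large $\Lambda$, with probability at least $0.9$ one of the two atoms outranks the whole circle. The class then consists of that atom and an arc $H'$ of mass $p/10$.

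With conditional probability $0.9$, the exemplar lies in the atom. It then reveals only which atom is on top. The arc covers at most a $0.2p$ fraction of the circle, and each atom is on top with probability at least $0.45$. So each point lies in $H'$ with conditional probability at most $2p$. The two excluded events have total probability at most $1/5$. ∎
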